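# Relative Degree and Minimum Phase Limitations of Lipschitz Nonlinear Feedback under Negative Imaginary Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we show that the conditions for state feedback equivalence to a negative imaginary system also limit nonlinear feedback. The plant is linear, square and minimal, with no zero at the origin. Its uncertainty is matched, linear time-invariant and strictly negative imaginary. Controllers are time-invariant or periodic, may be nonsmooth and dynamic, and may include a static feedforward of the uncertainty output that does not cancel it in any direction. We prove that a controller with a contracting nominal loop can robustly stabilize the plant if and only if, after an output transformation, the plant has relative degree at most two and is weakly minimum phase. Otherwise, uncertainties of arbitrarily small DC gain sustain periodic oscillations in every range of amplitudes. For controllers that are only locally Lipschitz and locally exponentially stabilizing, we prove that a disturbance-to-velocity gain bound, uniform over the uncertainty, requires relative degree at most two and no zeros in the open right half-plane. An example shows that the response to single sinusoids need not reveal these limitations.

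## I. INTRODUCTION

Negative imaginary (NI) systems theory [1], [2] gives stability guarantees for flexible structures whose modes are largely unknown. A stable strictly proper NI system tolerates every strictly negative imaginary (SNI) uncertainty with nonnegative feedthrough and small enough DC gain, whatever the number, frequencies and damping of its modes.

Shi, Petersen and Vladimirov [3] determined which plants can be made NI by state feedback. For a minimal plant with no zero at the origin, the conditions are relative degree at most two, after an output transformation, and the weakly minimum phase property. They deduced that these conditions suffice for robust stabilization against SNI uncertainty. This leaves open whether the conditions restrict only their design method or restrict feedback itself.

For a linear time-invariant (LTI) loop, Khong, Zhao and Lanzon [4, Theorem 8] proved that robust stability forces the NI property. Linearization extends this to controllers that are differentiable at the origin. It says nothing about large signals or nonsmooth controllers, and there is reason to expect more from such controllers. Hybrid integrator-gain systems (HIGS) overcome some limitations of linear control [5] and are used with NI plants [6]. Some families of linear plants can be stabilized only by nonlinear dynamic feedback [7].

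For norm-bounded uncertainty, results showing that nonlinear control gives no advantage go back to [8], [9]. Converse small-gain and passivity theorems beyond LTI loops are given in [10], [11], where the uncertainty may itself be nonlinear or time-varying. Our uncertainty is a single rational transfer function. To sustain an oscillation, it must receive energy at every frequency present in its output, so an energy balance over the whole signal is not enough.

The contribution of this paper is to show that the limitations in [3] persist for two large classes of nonlinear controllers. The plant and the permitted feedforward are as in the abstract.

- If the nominal loop is contracting, the conditions of [3] are necessary and sufficient for robust stabilization. When they fail, arbitrarily small DC gain suffices for an exact periodic orbit (Theorem 1).
- If the nominal loop is only locally Lipschitz and locally exponentially stable, a uniform disturbance-to-velocity gain requires relative degree at most two and no open right half-plane zeros. This is an equivalence except for plants with a nonsemisimple zero on the imaginary axis (Theorem 2).

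Sufficiency is essentially due to [3] and in general uses the feedforward term. Necessity is the new part, and it also covers pure state feedback and output feedback.

The proofs use statistical linearization [12] and its known connection with random-phase multisines [13]. We choose the input spectrum by a fixed-point argument, in the manner of Nash [14], so that every spectral line exposes a defect of the linearization produced by that same spectrum. A bank of SNI resonators then regenerates the input. Obtaining exact oscillations from approximate ones by a topological argument is classical in describing function theory [15].

Section II collects background results. Section III defines the controllers and relates linear closed-loop responses to the plant structure. Sections IV and V prove the main theorems. Section VI gives an example, and Section VII concludes.

**Notation:** $\mathbb C_+$ is the open right half-plane, and $H^\infty$ denotes the bounded analytic matrix functions on it. $H^1$ is the Sobolev space with $\|f\|_{H^1}^2=\|f\|_{L^2}^2+\|\dot f\|_{L^2}^2$, a quantity that is infinite for $f\notin H^1$. We write
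$$\|f\|_{av}^2=\limsup_{T\to\infty}\frac1T\int_0^T|f|^2dt.$$
Inner products are conjugate-linear in the first argument, "c.c." denotes the complex conjugate of the preceding term, and $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm.

## II. PRELIMINARIES

**Definition 1** [1]. A square, stable, proper real-rational matrix $R(s)$ is *NI* if $j[R(j\omega)-R(j\omega)^*]\ge0$ for all $\omega>0$. It is *SNI* if the inequality is strict. For $\gamma>0$, the set $\boldsymbol\Delta_\gamma$ consists of the SNI matrices $\Delta$ with $\Delta(\infty)\ge0$ and $\Delta(0)\le\gamma I$.

**Lemma 1** [1]. If $R$ is stable, strictly proper and NI, and $\|R(0)\|<1/\gamma$, then its positive feedback interconnection with any $\Delta\in\boldsymbol\Delta_\gamma$ is internally stable.

We call an analytic matrix function $F$ on $\mathbb C_+$ *positive* if $F+F^*\ge0$ there.

**Lemma 2.**

1. A sequence of positive functions that is bounded at one point has a locally uniformly convergent subsequence.
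2. A positive function satisfies $\|F(s)\|\le c_F(1+|s|^2)/\Re s$ for some constant $c_F$.
3. If a positive function is nonsingular at one point, it is nonsingular on $\mathbb C_+$ and its inverse is positive.

*Proof.* Parts 1 and 2 are standard consequences of the Herglotz representation. If $F(s_0)a=0$, the minimum principle gives $\Re\,a^*Fa\equiv0$. Hence $Fa=-F^*a$ is both analytic and antianalytic, so $Fa\equiv0$. Finally, $F^{-1}+F^{-*}=F^{-1}(F+F^*)F^{-*}$. ∎

Consider the uncertain system
$$\dot x=Ax+B(u+v),\qquad y=Cx,\qquad v=w+d,\qquad w=\Delta y, \tag{1}$$
where $x\in\mathbb R^n$, $u,y\in\mathbb R^p$, $\Delta\in\boldsymbol\Delta_\gamma$, and $d$ is an external disturbance. Let $G(s)=C(sI-A)^{-1}B$. The following assumption holds throughout.

**Assumption 1.** $(A,B,C)$ is minimal and $\begin{bmatrix}A&B\\C&0\end{bmatrix}$ is nonsingular.

In particular, $B$ has full column rank and $\det G\not\equiv0$.

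**Definition 2.** The plant has *relative degree at most two after an output transformation* if there is a nonsingular $T_y$ such that
$$T_yC=\begin{bmatrix}C_1\\C_2\end{bmatrix},\qquad C_2B=0,\qquad T_u:=\begin{bmatrix}C_1B\\C_2AB\end{bmatrix}\text{ is nonsingular}.$$
Either block may be empty.

**Lemma 3** [3, Lemma 12]. Such a plant has state coordinates $(z,x_1,x_2,x_3)$ in which $\tilde y:=T_yy=(x_1,x_2)$ and
$$\dot z=A_0z+A_1\tilde y,\qquad \dot x_2=x_3,\qquad \begin{bmatrix}\dot x_1\\ \dot x_3\end{bmatrix}=A_ex+T_u(u+v). \tag{2}$$

We have removed the term $A_{03}x_3$ that appears in [3] by replacing $z$ with $z-A_{03}x_2$. The pair $(A_0,A_1)$ is controllable. The eigenvalues and Jordan structure of $A_0$ are those of the plant zeros, so $\det A_0\ne0$. The plant is *weakly minimum phase* if $A_0$ has no eigenvalue in $\mathbb C_+$ and its imaginary eigenvalues are semisimple.

## III. NONLINEAR CONTROLLERS AND LINEAR RESPONSES

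We consider control laws
$$u=u_0+K_wv,\qquad \det(I+K_w)\ne0.$$
The feedforward term is the one used in [3, Theorem 4]. The determinant condition excludes outright cancellation of the uncertainty, and $K_w=0$ is the case in which $v$ is not measured.

The signal $u_0$ is the output of a causal system with input $x$ and state $\xi$. This system is periodic in time with period $\tau$, which includes the time-invariant case. The combined state $\chi=(x,\xi)$ lies in a closed subset of a Banach space containing the origin. The *nominal loop* is the closed loop with $v$ regarded as a free input. It satisfies
$$\dot x=Ax+B_1v+Bu_0,\qquad B_1:=B(I+K_w). \tag{3}$$

**Definition 3.** A controller is *Lipschitz stabilizing* if there are $L,\alpha,\rho>0$ with the following properties. Whenever $|\chi(0)|+\|v\|_{L^1}\le\rho$, the nominal loop has a unique solution for $t\ge0$, and
$$|\chi(t)|+|u_0(t)|\le Le^{-\alpha t}|\chi(0)|+L\int_0^te^{-\alpha(t-s)}|v(s)|\,ds. \tag{4}$$
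Any two such solutions satisfy
$$|\chi-\chi'|(t)+|u_0-u_0'|(t)\le Le^{Lt}|\chi-\chi'|(0)+L\int_0^te^{L(t-s)}|v-v'|(s)\,ds. \tag{5}$$
The controller is *contracting* if these properties hold for all initial states and locally integrable inputs, with $-\alpha$ in place of $L$ in both exponents of (5).

**Remark 1.** Every locally Lipschitz controller $\dot\xi=f(x,\xi)$, $u_0=k(x,\xi)$ that makes the origin locally exponentially stable is Lipschitz stabilizing. Gronwall's inequality gives (5) while the solutions stay near the origin. Comparison with the unforced solution on consecutive intervals of fixed length gives (4) and keeps them there.

The same argument permits HIGS elements. Such an element integrates $\omega_he$, with its state $h$ projected onto the interval between $0$ and $k_he$. When $|h-h'|>k_h|e-e'|$, the projections can only decrease $|h-h'|$. Hence
$$|h-h'|(t)\le|h-h'|(0)+k_h\sup_{[0,t]}|e-e'|+\omega_h\int_0^t|e-e'|\,ds,$$
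which suffices for Gronwall's inequality when $e$ is a linear function of the unprojected states.

**Definition 4.** A controller has *finite robust gain* on $\boldsymbol\Delta_\gamma$ if there is a constant $c$ such that
$$\|\dot y\|_{av}\le c\|d\|_{av} \tag{6}$$
for every $\Delta\in\boldsymbol\Delta_\gamma$ and every closed-loop solution of (1) on $[0,\infty)$ that starts from rest and has $\|d\|_{av}<\infty$.

Any $L^2$ gain bound that is uniform in $\Delta$ implies (6), even if it has a bias depending on $\Delta$. The next lemma is a form of the output strictly NI design in [3, Theorems 2 and 4]. We include a short proof to obtain (6).

**Lemma 4.** Suppose the plant has relative degree at most two after an output transformation and is weakly minimum phase. For every $\gamma>0$, some static law $u=K_xx+K_wv$ with $\det(I+K_w)\neq0$ exponentially stabilizes the nominal loop and the loop with each $\Delta\in\boldsymbol\Delta_\gamma$, and has finite robust gain.

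*Proof.* Let $A_2=A_0^{-1}A_1$ and $\eta=z+A_2\tilde y$, so that $\dot\eta=A_0\eta+A_2\dot{\tilde y}$. Choose $Y>0$ with $A_0^TY+YA_0\le0$. For $k>0$, choose the gains so that
$$\begin{bmatrix}\dot x_1\\ \dot x_3+x_3\end{bmatrix}=-k\tilde y-A_2^TY\eta+T_y^{-T}v.$$
Then $V=\frac12(\eta^TY\eta+k|\tilde y|^2+|x_3|^2)$ satisfies
$$\dot V=\eta^TYA_0\eta+v^T\dot y-|T_y\dot y|^2. \tag{7}$$

For an unforced mode with eigenvalue $j\omega$, (7) gives $\dot{\tilde y}=0$ and $(A_0^TY+YA_0)\eta=0$. If $\omega=0$, then $A_0\eta=0$, so $\eta=0$ and $\tilde y=0$. If $\omega\ne0$, then $\tilde y=0$, $A_2^TY\eta=0$ and $A_0^TY\eta=-j\omega Y\eta$. Controllability of $(A_0,A_2)$ gives $\eta=0$. Thus the nominal loop is exponentially stable.

By (7) the nominal loop is NI, and its DC gain is $k^{-1}T_y^{-1}T_y^{-T}$. Lemma 1 applies for large $k$. At each frequency, (7) gives $\Re(v^*j\omega y)\ge|\omega T_yy|^2$, while the SNI property gives $\Re(w^*j\omega y)\le0$. Subtracting proves (6) with $c=\|T_y^{-1}\|^2$. ∎

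For necessity, we will extract the following object from a nonlinear loop.

**Definition 5.** Let $L$ be as in Definition 3. A *linear response* is a pair $X,U\in H^\infty$, real on the positive real axis, such that
$$(sI-A)X(s)=B_1+BU(s),\qquad \|U(s)\|\le\frac{2L}{s-L}\ \text{ for real }s>L. \tag{8}$$
For $\kappa\ge0$, it is *$\kappa$-NI* if $F+\kappa I$ is positive, where $F(s)=sCX(s)$.

Since $F=C(AX+B_1+BU)\in H^\infty$, it suffices to check positivity at almost every $j\omega$ with $\omega>0$. For $\kappa=0$, this is the NI inequality for $CX$.

**Lemma 5.** If a $\kappa$-NI linear response exists for every $\kappa>0$, then the plant has relative degree at most two after an output transformation and has no zeros in $\mathbb C_+$. If a $0$-NI linear response exists, the plant is also weakly minimum phase.

*Proof.* For large real $s$, (8) gives $F_\kappa(s)=sG(s)(I+K_w+U_\kappa(s))$, which is bounded uniformly in $\kappa$. By Lemma 2, a subsequence converges as $\kappa\to0$ to a positive function $F$ with
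$$F(s)=sG(s)\big(I+K_w+O(1/s)\big),\qquad s\to+\infty.$$
Therefore $F$ is nonsingular throughout $\mathbb C_+$ and $F^{-1}(s)=O(s)$ on the real axis. It follows that $G^{-1}(s)=O(s^2)$.

Choose $T_y$ so that $C_1B$ has full row rank and $C_2B=0$. If $T_u$ were singular, there would be $a,b$ with $b\ne0$ and $a^TC_1B+b^TC_2AB=0$. Then $[\,sa^T\ \ s^2b^T\,]T_yG(s)=O(1/s)$. Multiplying by $G^{-1}(s)$ gives $s^2b=O(s)$, a contradiction.

If $s_0\in\mathbb C_+$ were a zero, there would be $(\eta,a)\ne0$ with $\eta^*(s_0I-A)=a^*C$ and $\eta^*B=0$. Controllability gives $a\ne0$. By (8), $a^*F_\kappa(s_0)=0$ for every $\kappa$. This contradicts the nonsingularity of $F(s_0)$.

Finally, take a $0$-NI response and let $Z\in H^\infty$ be the $z$-component of $X$. By (2),
$$(sI-A_0)^{-1}A_1T_y=sZ(s)F(s)^{-1}.$$
The right side is $O(1/\Re s)$ on bounded subsets of $\mathbb C_+$. Multiplying by powers of $A_0$ and using controllability gives the same bound for $(sI-A_0)^{-1}$. Hence the imaginary eigenvalues of $A_0$ are semisimple. ∎

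## IV. ROBUST STABILIZATION BY CONTRACTING FEEDBACK

Let $M:\mathcal U\to\mathcal Z$ be a Lipschitz map between separable real Hilbert spaces. Suppose that, for each $\phi\in\mathcal U$, a compact convex set $\mathcal K(\phi)$ contains all the quotients
$$\frac{M(v+h\phi)-M(v)}h,\qquad v\in\mathcal U,\ h\in\mathbb R\setminus\{0\}.$$
A *linearization* of $M$ is a linear operator $D$ with $\|D\|\le\operatorname{Lip}M$ and $D\phi\in\mathcal K(\phi)$ for all $\phi$. We extend $D$ to the complexifications $\mathcal U_{\mathbb C}$ and $\mathcal Z_{\mathbb C}$.

The next lemma is the main tool. It says that if every linearization fails some test, then there is one multisine for which the nonlinear map fails a test on every line.

**Lemma 6.** Assign to each unit vector $\phi\in\mathcal U_{\mathbb C}$ an open, possibly empty, set $\mathcal O(\phi)\subset\mathcal Z_{\mathbb C}$. At least one of the following statements holds:

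1. Some linearization satisfies $D\phi\notin\mathcal O(\phi)$ for every unit vector $\phi$.
2. There are unit vectors $\phi_1,\dots,\phi_m$, numbers $a_l>0$ with $\sum a_l^2=1$, and distinct positive integers $k_l$ such that
$$v_\theta:=\sum_la_l(\phi_le^{jk_l\theta}+\text{c.c.})$$
satisfies
$$\psi_l:=\frac1{2\pi a_l}\int_0^{2\pi}M(v_\theta)e^{-jk_l\theta}d\theta\in\mathcal O(\phi_l),\qquad l=1,\dots,m. \tag{9}$$

*Proof.* The set $\mathcal D$ of linearizations is convex. In the topology of pointwise convergence, it is compact by Tychonoff's theorem and metrizable by separability.

**Step 1: smoothing.** Let $(e_i)$ be an orthonormal basis of $\mathcal U$, and let $\beta_i$ be independent standard real Gaussian variables. For $\eta>0$, put
$$M_\eta(v)=\mathbb E\,M\Big(v+\eta\sum_i2^{-i}\beta_ie_i\Big).$$
Then $M_\eta\to M$ uniformly as $\eta\to0$. Differentiating the Gaussian density shows that $M_\eta$ has a continuous derivative along each $e_i$. By the Lipschitz bound and density, it has a Gateaux derivative everywhere, and $M_\eta'(v)\phi$ is continuous in $v$ for each $\phi$. This derivative is a limit of averages of difference quotients, so $M_\eta'(v)\in\mathcal D$.

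**Step 2: choosing the spectrum.** Suppose Statement 1 fails. By compactness, finitely many open sets $\{D:D\varphi_i\in\mathcal O(\varphi_i)\}$ cover $\mathcal D$. Let $(h_i)$ be a continuous partition of unity subordinate to this cover. For a probability vector $\sigma$, define
$$V_\sigma=\sum_i\sqrt{\sigma_i}\,(g_i\varphi_i+\text{c.c.}),\qquad D_{\sigma,\eta}=\mathbb E\,M_\eta'(V_\sigma)\in\mathcal D.$$
Here the $g_i$ are independent circular complex Gaussian variables with $\mathbb E|g_i|^2=1$. Gaussian integration by parts gives
$$\mathbb E[\bar g_iM_\eta(V_\sigma)]=\sqrt{\sigma_i}\,D_{\sigma,\eta}\varphi_i.$$

The map $\sigma\mapsto(h_i(D_{\sigma,\eta}))_i$ is a continuous self-map of the simplex, so it has a fixed point by Brouwer's theorem. Letting $\eta\to0$ along a subsequence, we obtain $\sigma$ and $D\in\mathcal D$ with
$$\sigma_i=h_i(D),\qquad \mathbb E[\bar g_iM(V_\sigma)]=\sqrt{\sigma_i}\,D\varphi_i.$$
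Discard the indices with $\sigma_i=0$. Each remaining index satisfies $D\varphi_i\in\mathcal O(\varphi_i)$.

**Step 3: replacing noise by a multisine.** In $V_\sigma$, replace $g_i$ by
$$g_i^{(q)}=q^{-1/2}\sum_{k=1}^qe^{j\theta_{ik}},$$
where the phases are independent and uniform. Call the result $V^{(q)}$, and put $a_{ik}=\sqrt{\sigma_i/q}$. Symmetry in $k$ gives
$$a_{ik}^{-1}\,\mathbb E[e^{-j\theta_{ik}}M(V^{(q)})]=\sigma_i^{-1/2}\,\mathbb E\big[\overline{g_i^{(q)}}M(V^{(q)})\big].$$
The right side tends to $D\varphi_i$ by the central limit theorem, since $M$ has linear growth and the fourth moments of $g_i^{(q)}$ are bounded. Fix $q$ so large that it lies in $\mathcal O(\varphi_i)$ for every $i$.

Relabel the pairs $(i,k)$ as $l=1,\dots,m$, with $\phi_l=\varphi_i$. Replace the independent phases by $k_l\theta$, where $k_l=K^l$. Each nontrivial character of the $m$-torus has zero average along this curve for all large integers $K$. Hence averages of continuous functions along the curve converge to their torus averages, and (9) holds for large $K$. ∎

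We also need SNI systems that act separately on finitely many spectral lines.

**Lemma 7.** Take finitely many distinct $\nu_l>0$, unit vectors $b_l\in\mathbb C^p$, and $\zeta_l\in\mathbb C_+$. For $\varepsilon>0$, put $\lambda_l=j\nu_l-\varepsilon\zeta_l$ and
$$\Psi_\varepsilon(s)=\frac{\varepsilon I}{s+1}+\varepsilon\sum_l\left(\frac{b_lb_l^*}{s-\lambda_l}+\frac{\bar b_lb_l^T}{s-\bar\lambda_l}\right),$$
$$\Delta_\varepsilon(s)=\varepsilon I+\varepsilon\sum_l(b_lb_l^*+\bar b_lb_l^T)-s\Psi_\varepsilon(s).$$
Then $\Delta_\varepsilon$ is strictly proper and SNI. As $\varepsilon\to0$:

1. $\Delta_\varepsilon(j\nu_l)\to-j\nu_lb_lb_l^*/\zeta_l$.
2. $\Delta_\varepsilon(j\omega)\to0$ uniformly outside any neighborhood of the points $\pm\nu_l$. In particular, $\Delta_\varepsilon\in\boldsymbol\Delta_\gamma$ for small $\varepsilon$.
3. $\|\Psi_\varepsilon\|_\infty\le\max_l(1/\Re\zeta_l)+o(1)$ and $\|\Delta_\varepsilon\|_\infty\le\max_l(\nu_l/\Re\zeta_l)+o(1)$.

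These statements are uniform for $\zeta_l$ in compact subsets of $\mathbb C_+$.

*Proof.* For $s=j\omega$ with $\omega>0$, we have $j(\Delta_\varepsilon-\Delta_\varepsilon^*)=\omega(\Psi_\varepsilon+\Psi_\varepsilon^*)>0$. The remaining claims follow from $1-s/(s-\lambda)=-\lambda/(s-\lambda)$, $j\nu_l-\lambda_l=\varepsilon\zeta_l$ and $|j\omega-\lambda_l|\ge\varepsilon\Re\zeta_l$. ∎

**Lemma 8.** Consider a contracting controller, and suppose no $0$-NI linear response exists. For every $\gamma>0$ and $0<r_1<r_2$, there is a strictly proper $\Delta\in\boldsymbol\Delta_\gamma$ for which the closed loop with $d=0$ has a periodic solution with $r_1<\|w\|_{av}<r_2$.

*Proof.* Choose $r$ with $r_1<\sqrt2\,r<r_2$, and let $P$ be a positive multiple of $\tau$. By contraction, each $P$-periodic input has a unique $P$-periodic response. Let $rM(v)$ be the $x$-component of the response to $rv$. We regard $M$ as a map between spaces of $P$-periodic $L^2$ functions with norm $\|\cdot\|_{av}$.

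Let $\mathcal K(\phi)$ consist of the $P$-periodic functions $x$ for which some $u_0$ satisfies
$$\dot x=Ax+B_1\phi+Bu_0,\qquad |x(t)|+|u_0(t)|\le L\int_0^\infty e^{-\alpha s}|\phi(t-s)|\,ds. \tag{10}$$
This set is convex, closed, and bounded in $H^1$, so it is compact in $L^2$. It contains the difference quotients of $M$. Since $B$ has full column rank, $u_0$ is determined linearly by $x$ and $\phi$.

For $\phi=be^{j\omega t}$, where $|b|=1$ and $\omega$ is a positive multiple of $2\pi/P$, define
$$\mathcal O(\phi)=\{\psi:\Re\,j\langle\phi,C\psi\rangle<0\}.$$
Let all other sets $\mathcal O(\phi)$ be empty.

**Step 1: Statement 2 of Lemma 6 holds for some $P$.** Otherwise, Statement 1 provides a linearization $D_P$ for every $P$. Replace it by $P^{-1}\int_0^PS_{-h}D_PS_h\,dh$, where $S_h$ is translation by $h$. This preserves (10), and it preserves $\langle\phi,CD_P\phi\rangle$ for each exponential $\phi$.

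The new operator commutes with translations, so it maps trigonometric polynomials to trigonometric polynomials. Evaluate (10) at $t=0$ for such inputs and use $L^1$–$L^\infty$ duality. This shows that $\phi\mapsto x$ and $\phi\mapsto u_0$ are periodic convolutions with real kernels on $[0,P)$ bounded by $Le^{-\alpha t}/(1-e^{-\alpha P})$.

The Laplace transforms $X_P,U_P$ of these kernels are therefore locally uniformly bounded on $\Re s>-\alpha$. At the positive harmonics, they satisfy the equation in (8) and $\Re\,jb^*CX_Pb\ge0$ for all $b$. As $P\to\infty$, the harmonics become dense. A locally uniform subsequential limit is bounded by $L/(\Re s+\alpha)$ and is a $0$-NI linear response. This contradicts the hypothesis.

**Step 2: an input with the wrong power flow on every line.** Fix $P$ as in Step 1, and write $\phi_l=b_le^{j\omega_lt}$. For an integer $N>\max k_l$, put $\theta(t)=2\pi t/(NP)$ and
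$$w_0(t)=rv_{\theta(t)}(t)=r\sum_la_l(b_le^{j\nu_lt}+\text{c.c.}),\qquad \nu_l=\omega_l+\frac{2\pi k_l}{NP}.$$
The $\nu_l$ are distinct harmonics of the period $NP$, and $\|w_0\|_{av}=\sqrt2\,r$.

For an $NP$-periodic input $w$, let $y_w$ be the periodic output, with Fourier coefficients $\hat y_w$. We have $|w_0(t-s)-rv_{\theta(t)}(t-s)|=O(s/N)$. Contraction therefore gives
$$y_{w_0}(t)=rCM(v_{\theta(t)})(t)+O(1/N)$$
uniformly in $t$. The function $M(v_\theta)(t)$ is jointly continuous, so
$$b_l^*\hat y_{w_0}(\nu_l)\to ra_l\langle\phi_l,C\psi_l\rangle\qquad(N\to\infty).$$
By (9), we can fix $N$ so that all the numbers
$$\zeta_l(w):=-\frac{j\nu_l\,b_l^*\hat y_w(\nu_l)}{ra_l}$$
belong to $\mathbb C_+$ at $w=w_0$.

**Step 3: closing the loop exactly.** Choose a closed ball $\mathcal B$ about $w_0$ in the $NP$-periodic $L^2$ space. Take it small enough that $r_1<\|w\|_{av}<r_2$ on $\mathcal B$, and that the $\zeta_l(w)$ stay in a compact subset of $\mathbb C_+$.

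Let $\Delta_{\varepsilon,w}$ be given by Lemma 7 with parameters $\zeta_l(w)$, and let $\Phi(w)$ be its periodic response to $y_w$. The definition of $\zeta_l$ gives
$$\Delta_{\varepsilon,w}(j\nu_l)\hat y_w(\nu_l)\to ra_lb_l.$$
At all harmonics other than $\pm\nu_l$, the gain tends uniformly to zero. Thus $\Phi(w)\to w_0$ uniformly on $\mathcal B$ as $\varepsilon\to0$.

Fix $\varepsilon$ so small that $\Phi(\mathcal B)\subset\mathcal B$ and every $\Delta_{\varepsilon,w}$ lies in $\boldsymbol\Delta_\gamma$. The map $\Phi$ is continuous, and its image is bounded in $H^1$ and hence relatively compact. Schauder's theorem gives $w=\Phi(w)$. The fixed LTI system $\Delta=\Delta_{\varepsilon,w}$ then satisfies $w=\Delta y_w$. ∎

**Theorem 1.** Under Assumption 1, the following statements are equivalent:

1. The plant has relative degree at most two after an output transformation and is weakly minimum phase.
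2. For every $\gamma>0$, a static law $u=K_xx+K_wv$ with $\det(I+K_w)\neq0$ exponentially stabilizes the nominal loop and the loop with each $\Delta\in\boldsymbol\Delta_\gamma$.
3. There are a contracting controller, $\gamma>0$ and $0<r_1<r_2$ such that no $\Delta\in\boldsymbol\Delta_\gamma$ gives a periodic solution with $d=0$ and $r_1<\|w\|_{av}<r_2$.

In particular, if Statement 1 fails, then no contracting controller makes all solutions converge to zero for every $\Delta\in\boldsymbol\Delta_\gamma$, however small $\gamma$ is.

*Proof.* Statement 1 implies Statement 2 by Lemma 4. The controller in Statement 2 is contracting and admits no nonzero periodic solution, which gives Statement 3. If Statement 3 holds, Lemma 8 gives a $0$-NI linear response, and Lemma 5 gives Statement 1. ∎

## V. ROBUST GAIN UNDER LIPSCHITZ FEEDBACK

Without contraction, a periodic input may have many steady-state responses, and the controller may remember its past for as long as the input persists. We therefore use bursts separated by pauses in which the state returns almost to zero. A burst is not a spectral line, so we replace sinusoids by approximate eigenvectors. These are supplied by the next lemma.

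**Lemma 9.** Let $T_i$ act on complex Hilbert spaces of finite dimensions $N_i\to\infty$. Suppose $\|T_i\|\le\Lambda_0$ and $\Re\operatorname{tr}T_i\le-\kappa N_i$. Let $\mathcal W_i$ be subspaces of codimension $o(N_i)$. Then there is $\mu$ with $\Re\mu\le-\kappa$ such that, for every $\delta>0$, some $\mathcal W_i$ contains a unit vector $\phi$ with $\|T_i\phi-\mu\phi\|<\delta$.

*Proof.* Consider the Banach space of bounded sequences $(\phi_i)$ modulo null sequences, with norm $\limsup\|\phi_i\|$. Let $\mathcal Y$ be the closed subspace defined by
$$\operatorname{dist}(T_i^k\phi_i,\mathcal W_i)\to0\quad\text{for every }k\ge0.$$
The sequence $(T_i)$ induces a bounded operator $T$ on $\mathcal Y$.

Choose $q_i\to\infty$ so slowly that
$$\mathcal V_i=\{\phi:T_i^k\phi\in\mathcal W_i\text{ for }0\le k\le q_i\}$$
has codimension $c_i=o(N_i)$. Fix $t>0$, and let $m_i$ be the norm of $e^{-tT_i}$ restricted to $\mathcal V_i$. At most $c_i$ singular values of $e^{-tT_i}$ exceed $m_i$. Hence
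$$e^{\kappa tN_i}\le|\det e^{-tT_i}|\le e^{t\Lambda_0c_i}m_i^{N_i-c_i},$$
and $\liminf m_i\ge e^{\kappa t}$.

Bounded sequences with $\phi_i\in\mathcal V_i$ belong to $\mathcal Y$, so $\|e^{-tT}\|\ge e^{\kappa t}$ for all $t>0$. By the spectral radius formula and the spectral mapping theorem, a leftmost point $\mu$ of the spectrum of $T$ has $\Re\mu\le-\kappa$. It is a boundary point of the spectrum, and hence an approximate eigenvalue. Take a suitable term of an approximate eigenvector, project it onto $\mathcal W_i$, and normalize. ∎

**Lemma 10.** If a Lipschitz stabilizing controller has finite robust gain on some $\boldsymbol\Delta_\gamma$, then a $\kappa$-NI linear response exists for every $\kappa>0$.

*Proof.* By (3) and (4), there is $g>0$ such that $\|x\|_{H^1}\le g\|v\|_{L^2}$ for all inputs with $\|v\|_{L^1}\le\rho$ applied from rest. Fix $\kappa>0$. With $c$ as in (6), choose $\delta\in(0,1/3)$ and $\Lambda$ so that
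$$3c\delta<\kappa(1-3\delta),\qquad \Lambda=g/\delta. \tag{11}$$

Let $\mathcal J$ be a finite set of pairs $(J,b)$. Here $J\subset(0,\infty)$ is a compact interval of positive length with left endpoint $\omega_J$, and $b\in\mathbb C^p$ is a unit vector. Let $\mathcal P_{J,b}$ be the orthogonal projection on $L^2(\mathbb R)$ with Fourier multiplier $1_J(\omega)bb^*$. Put $\bar\omega=\max\omega_J$, and choose $\ell_0>0$ with
$$\frac{\bar\omega}{\kappa}\cdot\frac{L\|C\|}{2\alpha}e^{-\alpha\ell_0}\le\delta. \tag{12}$$

**Step 1: the response to one burst.** For $\ell>0$, let $\mathcal U=L^2(0,\ell)$ and $\mathcal Z=L^2(0,\ell+\ell_0)$, with all functions extended by zero. Let $rM_r(v)\in\mathcal Z$ be the $x$-response from rest to $rv$. On each bounded subset of $\mathcal U$, this is defined for small $r>0$.

Let $\mathcal K(\phi)$ consist of the functions $x\in\mathcal Z$ for which some $u_0$ satisfies
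$$x(0)=0,\quad \dot x=Ax+B_1\phi+Bu_0,\quad |x(t)|+|u_0(t)|\le L\int_0^te^{L(t-s)}|\phi(s)|\,ds. \tag{13}$$
As before, this set is compact and convex. By (5), the maps $M_r$ are uniformly Lipschitz, $M_r(v)\in\mathcal K(v)$, and their difference quotients along $\phi$ lie in $\mathcal K(\phi)$. A diagonal argument gives a sequence $r\to0$ along which $M_r$ converges, uniformly on compact sets, to a map $M$ with the same properties.

For a unit vector $\phi$, let $\mathcal O(\phi)$ consist of the $\psi$ that satisfy at least one of the following conditions:

- **(a)** $\|\psi\|_{H^1(0,\ell+\ell_0)}>\Lambda$.
- **(b)** $\|\phi-j\omega_J\mu^{-1}\mathcal P_{J,b}C\psi\|_{L^2(\mathbb R)}<\delta$ for some $(J,b)\in\mathcal J$ and some $\mu$ with $\Re\mu\le-\kappa$.

This set is open, since the $H^1$ norm is lower semicontinuous on $L^2$.

**Step 2: Statement 2 of Lemma 6 contradicts (6).** Suppose that statement holds, and put $\theta_i=2\pi i/N$. Choose $N>2\max k_l$ large and $r$ small so that $r\|v_\theta\|_{L^1}\le\rho/2$ for all $\theta$, and so that
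$$\psi_l':=\frac1{Na_l}\sum_{i=0}^{N-1}M_r(v_{\theta_i})e^{-jk_l\theta_i}\in\mathcal O(\phi_l)$$
for all $l$. Assign to each $l$ one of the conditions (a), (b) that $\psi_l'$ satisfies. Bessel's inequality in $H^1$ gives $\sum a_l^2\|\psi_l'\|_{H^1}^2\le g^2$, and so
$$\sum_{l\text{ of type (a)}}a_l^2\le\delta^2. \tag{14}$$

Let $P>\ell+\ell_0$ be a multiple of $\tau$, and define
$$v(t)=r\sum_{i\ge0}v_{\theta_i}(t-iP),\qquad y^\circ(t)=r\sum_{i\ge0}CM_r(v_{\theta_i})(t-iP).$$
Both signals have period $NP$, and $\|v\|_{av}^2=2r^2/P$. Apply $v$ to the nominal loop from rest, and let $y$ be the output.

Applying (4) on successive intervals shows that $\sup_i|\chi(iP)|\to0$ as $P\to\infty$. By (5), the $L^2$ norm of $y-y^\circ$ on $[iP,iP+\ell+\ell_0]$ tends to zero uniformly in $i$. On the rest of $[iP,(i+1)P]$, (4) bounds this norm by
$$\frac{L\|C\|}{2\alpha}e^{-\alpha\ell_0}\,r\|v_{\theta_i}\|+o(1).$$
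Thus (12) gives
$$\frac{\bar\omega}{\kappa}\|y-y^\circ\|_{av}\le(\delta+o(1))\|v\|_{av}. \tag{15}$$

The frequencies of $v$ lie in the pairwise disjoint sets $\pm\Omega_l$, where
$$\Omega_l=\frac{2\pi}P\Big(\frac{k_l}N+\mathbb Z\Big).$$
At $\nu\in\Omega_l$, the Fourier coefficients of $v$ and $y^\circ$ are $ra_l\hat\phi_l(\nu)/P$ and $ra_lC\hat\psi_l'(\nu)/P$, where hats now denote Fourier transforms.

For each $l$ of type (b), with its data $(J,b,\mu)$, place a resonator of Lemma 7 at every $\nu\in\Omega_l\cap J$. Use the vector $b$ and the parameter $\zeta=-\mu\nu/\omega_J$. Then $\Delta_\varepsilon(j\nu)\to j\omega_J\mu^{-1}bb^*$ at these frequencies, and
$$\|\Psi_\varepsilon\|_\infty\le1/\kappa+o(1),\qquad \|\Delta_\varepsilon\|_\infty\le\bar\omega/\kappa+o(1). \tag{16}$$

As $\varepsilon\to0$, the ratio $\|v-\Delta_\varepsilon y^\circ\|_{av}^2/\|v\|_{av}^2$ tends to $\sum a_l^2E_l$. Here $E_l=1$ for type (a), while for type (b)
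$$E_l=\frac1P\sum_{\nu\in\Omega_l}\big|\hat\phi_l(\nu)-j\omega_J\mu^{-1}1_J(\nu)bb^*C\hat\psi_l'(\nu)\big|^2.$$
Parseval's identity gives $P^{-1}\sum_{\Omega_l}|\hat\phi_l|^2=1$, and the other terms are Riemann sums over $J$. Therefore $E_l$ tends to the square of the norm in (b) as $P\to\infty$. With (14), this gives $\sum a_l^2E_l\le2\delta^2$ for large $P$.

Set $w=\Delta_\varepsilon y$ and $d=v-w$. These signals form a closed-loop solution from rest. For a large fixed $P$ and all small $\varepsilon$, we have $\Delta_\varepsilon\in\boldsymbol\Delta_\gamma$, and (15) and (16) give
$$\|d\|_{av}\le3\delta\|v\|_{av},\qquad \|w\|_{av}\ge(1-3\delta)\|v\|_{av}.$$
Also, $w=\Delta_\varepsilon(0)y-\Psi_\varepsilon\dot y$, and $y$ does not depend on $\varepsilon$. Letting $\varepsilon\to0$ and using (16) yields
$$\|\dot y\|_{av}\ge\kappa(1-3\delta)\|v\|_{av}.$$
By (11), this contradicts (6).

Consequently, for each $\ell$ there is a linearization $D_\ell$ with $D_\ell\phi\notin\mathcal O(\phi)$ for every unit $\phi$. In particular, $\|D_\ell\phi\|_{H^1}\le\Lambda\|\phi\|$.

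**Step 3: averaged transfer functions.** For $\phi(t)=be^{st}$ on $[0,\ell]$, let $x=D_\ell\phi$, and let $u_0$ be the corresponding function in (13). Define
$$X_\ell(s)b=\frac1\ell\int_0^\ell e^{-st}x(t)\,dt,\qquad U_\ell(s)b=\frac1\ell\int_0^\ell e^{-st}u_0(t)\,dt.$$
For complex inputs, the inequality in (13) holds with an extra factor of two. Hence these entire functions are bounded on $\mathbb C_+$. On the imaginary axis, the Cauchy–Schwarz inequality bounds them by a constant depending only on $\Lambda,A,B,B_1$. The maximum principle gives the same bound on $\mathbb C_+$, independently of $\ell$ and $\mathcal J$.

For real $s>L$, (13) and integration by parts give
$$\|U_\ell(s)\|\le\frac{2L}{s-L},\qquad \|(sI-A)X_\ell(s)-B_1-BU_\ell(s)\|\le\frac{2L}{\ell(s-L)}. \tag{17}$$

**Step 4: the frequency inequality.** We claim that, for all large $\ell$ and all $(J,b)\in\mathcal J$,
$$\int_J\Big(\Re\big[j\omega_Jb^*CX_\ell(j\omega)b\big]+\kappa\Big)\,d\omega\ge0. \tag{18}$$
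Suppose this fails for one pair along a sequence $\ell\to\infty$, and write $\mathcal P=\mathcal P_{J,b}$. Averaging over $\beta\in[0,2\pi/\ell)$ gives a grid $\Gamma_\ell=J\cap(\beta+2\pi\mathbb Z/\ell)$ on which the integrand has negative sum. Its size is $N_\ell=|J|\ell/(2\pi)+O(1)$.

The functions $e_\omega=\ell^{-1/2}be^{j\omega t}1_{[0,\ell]}$, $\omega\in\Gamma_\ell$, are orthonormal. Let $\Pi_\ell$ be the orthogonal projection onto their span $\mathcal S_\ell$, and put
$$T_\ell=j\omega_J\Pi_\ell CD_\ell|_{\mathcal S_\ell},\qquad R_\ell=j\omega_J(\mathcal P-\Pi_\ell)CD_\ell|_{\mathcal S_\ell}.$$
The operators $T_\ell$ are uniformly bounded, and $\Re\operatorname{tr}T_\ell<-\kappa N_\ell$.

We estimate $R_\ell$ by a standard time- and band-limiting calculation; compare [16]. The Fourier transform of $e_\omega$ gives
$$1-\|\mathcal Pe_\omega\|^2\le\min\Big\{1,\frac4{\pi\ell\operatorname{dist}(\omega,\partial J)}\Big\}.$$
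Therefore
$$\|(\mathcal P-\Pi_\ell)1_{[0,\ell+\ell_0]}\|_{HS}^2=\frac{|J|(\ell+\ell_0)}{2\pi}-2\sum_{\omega\in\Gamma_\ell}\|\mathcal Pe_\omega\|^2+N_\ell=O(\log\ell).$$
Since $\|D_\ell\|\le\Lambda$, we obtain $\|R_\ell\|_{HS}^2=o(N_\ell)$. Thus $R_\ell$ has norm at most $\kappa\delta/3$ on a subspace of $\mathcal S_\ell$ of codimension $o(N_\ell)$.

Lemma 9 gives some $\ell$, a unit vector $\phi$ in that subspace, and $\mu$ with $\Re\mu\le-\kappa$ and $\|T_\ell\phi-\mu\phi\|<\kappa\delta/3$. Hence
$$\|\phi-j\omega_J\mu^{-1}\mathcal PCD_\ell\phi\|=|\mu|^{-1}\|(\mu-T_\ell-R_\ell)\phi\|<\delta.$$
This says that $D_\ell\phi\in\mathcal O(\phi)$, a contradiction. The claim follows.

**Step 5: passage to the limit.** Let $\mathcal J$ increase through all pairs consisting of an interval with rational endpoints and a vector from a countable dense subset of the unit sphere. At each stage, choose $\ell$ large enough for (18), with $\ell\to\infty$.

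By the uniform bound in Step 3, a subsequence of $(X_\ell,U_\ell)$ converges locally uniformly in $\mathbb C_+$ and weak-* on the imaginary axis. By (17) and analytic continuation, its limit $(X,U)$ is a linear response. It satisfies (18) for every pair in the countable family. Lebesgue's differentiation theorem gives $\Re[j\omega b^*CX(j\omega)b]\ge-\kappa$ for almost every $\omega>0$ and every unit $b$. Hence the response is $\kappa$-NI. ∎

**Theorem 2.** Suppose Assumption 1 holds. If a Lipschitz stabilizing controller has finite robust gain on some $\boldsymbol\Delta_\gamma$, then the plant has relative degree at most two after an output transformation and has no zeros in $\mathbb C_+$.

Moreover, for a plant whose imaginary-axis zeros are semisimple, the following statements are equivalent:

1. The plant has relative degree at most two after an output transformation and is weakly minimum phase.
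2. For every $\gamma>0$, a nominally stabilizing static law $u=K_xx+K_wv$ with $\det(I+K_w)\neq0$ has finite robust gain on $\boldsymbol\Delta_\gamma$.
3. For some $\gamma>0$, a Lipschitz stabilizing controller has finite robust gain on $\boldsymbol\Delta_\gamma$.

*Proof.* The first assertion follows from Lemmas 10 and 5. With semisimplicity, it shows that Statement 3 implies Statement 1. Statement 1 implies Statement 2 by Lemma 4, and Statement 2 implies Statement 3 directly. ∎

**Remark 2.** The proofs of Lemmas 8 and 10 do not use the form of $B_1$ in (3). These lemmas are therefore converse NI results for unmatched uncertainty as well.

**Remark 3.** Some restriction on the controller is needed in both theorems. Choose $K_0$ and $Y>0$ with $(A+BK_0)^TY+Y(A+BK_0)=-I$, and consider a high-gain adaptive law of the classical type [17]:
$$u=K_0x-(1+k)B^TYx,\qquad \dot k=|x|^2,\qquad k(0)\ge0.$$
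It gives
$$\frac d{dt}x^TYx\le-|x|^2+\frac{|v|^2}{2(1+k)}.$$
If $k$ is bounded, then $x\in L^2$. If $k\to\infty$, stability of $\Delta$ gives $\int_0^T|x|^2\le c_\epsilon+\epsilon\int_0^T|d|^2$ for every $\epsilon>0$.

When $d=0$, it follows that $x\in L^2$ and $k$ is bounded, so $\dot x\in L^2$ and $x\to0$. When $CB=0$, it follows that (6) holds with $c=0$. No condition on the zeros or upper bound on the relative degree was used. This controller violates (4) because $k$ never decays.

## VI. ILLUSTRATIVE EXAMPLE

In this section, we construct a contracting loop that responds to every sinusoid as an SNI system would, yet is not robustly stable. Consider a minimal realization of
$$G(s)=\frac{(s-1)^2}{(s+1)^3}.$$
Its phase is $-5\arctan\omega$. For $\omega>0$, its imaginary part is therefore negative except on $[\tan(\pi/5),\tan(2\pi/5)]$. Choose a smooth function $\beta\ge0$, supported in $[1/2,4]$, that equals one on this interval. Since $|G(j\omega)|<1$,
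$$R_0(\omega):=G(j\omega)-j\beta(\omega)$$
has negative imaginary part for every $\omega>0$. Put $q(\omega)=-j\beta(\omega)/G(j\omega)$.

Take $K_w=0$ and $u=k(\xi)$, where $\xi_i=(s+1)^{-i}v$ for $i=1,\dots,4$. These signals do not require a measurement of $v$. Indeed, if $e^TB=1$, then
$$\xi_1=e^Tx+\eta,\qquad \dot\eta=-\xi_1-e^TAx-u$$
gives $\dot\xi_1=-\xi_1+v$.

Let $\lambda=(1+j\omega)^{-1}$ and $h(\omega)=(\lambda,\lambda^2,\lambda^3,\lambda^4)^T$. We prescribe
$$k\big(\Re[a\,h(\omega)]\big)=\Re[a\,q(\omega)],\qquad a\in\mathbb C,\ \omega>0. \tag{19}$$
The planes $\{\Re[a\,h(\omega)]:a\in\mathbb C\}$ extend continuously to $\omega\in[0,\infty]$. By the nonsingularity of Vandermonde and confluent Vandermonde matrices, distinct planes meet only at zero, and $(a,\omega)\mapsto\Re[a\,h(\omega)]$ is an immersion for $a\ne0$ and $0<\omega<\infty$.

Since $q$ vanishes near both endpoints, (19) defines a Lipschitz function on the compact intersection of these planes with the unit sphere. It is Lipschitz on their union by homogeneity, and it extends to a Lipschitz function on $\mathbb R^4$ by McShane's extension theorem.

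The nominal loop is a cascade of stable linear systems and this Lipschitz map, so the controller is contracting. Its steady-state response to $v=\Re[ae^{j\omega t}]$ is exactly
$$y=\Re[R_0(\omega)ae^{j\omega t}].$$
Thus a sinusoidal test at any amplitude and frequency shows a phase lag strictly between $0$ and $\pi$, with no harmonic distortion.

However, the plant has a zero at $s=1$. By Theorem 1, SNI uncertainties of arbitrarily small DC gain sustain periodic oscillations of this loop in every range of amplitudes. By Theorem 2, no Lipschitz stabilizing controller has finite robust gain for this plant.

## VII. CONCLUSION

For square minimal plants with no zero at the origin and with matched SNI uncertainty, the NI feedback equivalence conditions of [3] are exactly the conditions for robust stabilization by a contracting controller with noncancelling static feedforward. When the imaginary-axis zeros are semisimple, they are also exactly the conditions for finite robust gain under Lipschitz stabilizing feedback. In both settings, a static linear law succeeds whenever a nonlinear controller does.

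For Lipschitz stabilizing controllers that are not contracting, we have not settled the case of nonsemisimple imaginary-axis zeros, nor whether failure of the gain bound can be strengthened to instability for one fixed uncertainty. Controllers that violate (5), as reset and sliding mode laws may, are outside these results.
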